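\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathrm{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A short proof of asymptotic normality for the debiased indirect effect in high-dimensional linear mediation models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference on an indirect effect is delicate when there are more candidate mediators than subjects. Zhou, Wang and Zhao (2020) gave a debiased estimator, and derived its normal limit by first showing that its debiasing matrix recovers a sparse population matrix. In this paper we give a short proof that needs no such recovery. The estimated and population matrices satisfy the same constraint, so one application of H\"older's inequality shows that exchanging them alters the estimator by a term of vanishing conditional variance. Under incomplete mediation we obtain the same limit for the same estimator, with the sparsity condition on the population matrix removed and the $\ell_1$ bound on the precision matrix weakened to an eigenvalue bound. The argument also covers complete mediation, under a mild condition that the original statement leaves implicit and that cannot be dropped. Apart from elementary inequalities, we use only the central limit theorem and Slutsky's lemma.
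\end{abstract}

\section{\label{sec:intro}Introduction}

Mediation analysis asks how much of the effect of an exposure on an outcome is carried by intermediate variables. In genomics the candidate mediators often outnumber the subjects, and the outcome regression must be penalized. The resulting bias can be removed from a single coefficient by the methods of \citet{zhang2014}, \citet{vandegeer2014} and \citet{javanmard2014}. The indirect effect is harder, because it combines all of the coefficients, with weights that are themselves unknown.

\citet{zhou2020} solved this problem for linear models. They correct a scaled lasso fit using a matrix found by constrained $\ell_1$ minimization. Their main result, Theorem~2, states that the resulting estimators of the indirect and direct effects are jointly asymptotically normal, and their Theorem~4 is its counterpart when there is no direct effect. (We follow the numbering of the arXiv version.) The proofs rest on convergence of the correction matrix to a sparse population matrix. In their Sections~2.5 and~F.7, the authors report simulations suggesting that this sparsity is unnecessary, and leave a proof open.

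Later work has mostly developed other estimators. \citet{guo2023} use partially penalized least squares, \citet{lin2023} use a projection direction that allows arbitrary exposure--mediator coefficients, and \citet{bo2024} allow interactions. \citet{lahiry2026} treat dense mediator effects when the dimension is proportional to the sample size. For the theorem of \citet{zhou2020} itself, we know of no proof besides the original.

In this paper we prove that theorem without any rate of convergence for the entries of the correction matrix. The original proof controls the error due to this matrix in three stages: an entrywise error bound, a row-wise $\ell_1$ error bound based on sparsity, and a maximal inequality for the noise. We replace all three by a single line, display~\eqref{eq:key}. Two standard facts remain, on the sample covariance matrix and on the scaled lasso. The original proof quotes both, and we prove each in a few lines. Section~\ref{sec:methods} describes the estimators and the idea, Section~\ref{sec:theory} states the results, and Appendix~\ref{sec:proofs} contains the proofs.

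\section{\label{sec:methods}Methods}

\subsection{\label{sec:model}Mediation model and notation}

We observe $n$ independent copies of an outcome $Y_i$, mediators $G_i\in\mathbb R^p$ and exposures $S_i\in\mathbb R^q$, all with mean zero. Put $X_i=(G_i^\top,S_i^\top)^\top$. The model is
\begin{equation}
\label{eq:model}
Y_i=G_i^\top\alpha_0+S_i^\top\alpha_1+\epsilon_{1i},
\qquad
G_i=\gamma S_i+E_i,
\end{equation}
where $\epsilon_{1i}$ is independent of $X_i$ and $E_i$ is independent of $S_i$. The direct effect is $\alpha_1$ and the indirect effect is $\beta_0=\gamma^\top\alpha_0$. Mediation is called complete if $\alpha_1$ is known to vanish, and incomplete otherwise. Write $\alpha=(\alpha_0^\top,\alpha_1^\top)^\top$ and
\begin{equation}
\label{eq:eps2}
\epsilon_{2i}=E_i^\top\alpha_0=G_i^\top\alpha_0-S_i^\top\beta_0,
\end{equation}
and let $\sigma_1^2$ and $\sigma_2^2$ be the variances of $\epsilon_{1i}$ and $\epsilon_{2i}$.

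Stacking subjects in rows gives $Y$, $G$, $S$, $X$, $\epsilon_1$ and $\epsilon_2$. We write $\Sigma_{SG}=\E(S_iG_i^\top)$ and $\hat\Sigma_{SG}=n^{-1}S^\top G$, and likewise for other pairs. In particular $\gamma^\top=\Sigma_{SS}^{-1}\Sigma_{SG}$ and $\Sigma_{EE}=\Sigma_{GG}-\Sigma_{GS}\Sigma_{SS}^{-1}\Sigma_{SG}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken entrywise, also for matrices, and $r_n=(n^{-1}\log p)^{1/2}$. The dimension $q$ is fixed, while the law of the data may change with $n$. Like the original proof we let $p\to\infty$; the easier case of bounded $p$ is treated in Appendix~\ref{sec:variants}.

\subsection{\label{sec:estimators}Estimators of the indirect effect}

The estimators are those of \citet{zhou2020}. The pilot fit is the scaled lasso of \citet{sun2012}. After minimizing over the scale, it takes the square-root form of \citet{belloni2011}:
\begin{equation}
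\label{eq:lasso}
\tilde\alpha\in\argmin_a\ \{n^{-1/2}\|Y-Xa\|_2+\lambda_n\|a\|_1\},
\qquad
\hat\sigma_1=n^{-1/2}\|Y-X\tilde\alpha\|_2 .
\end{equation}
For incomplete mediation, let
\[
D=\begin{pmatrix}\Sigma_{SG}&0\\0&\Sigma_{SS}\end{pmatrix},
\qquad
A=\begin{pmatrix}\Sigma_{SS}^{-1}&0\\0&\Sigma_{SS}^{-1}\end{pmatrix},
\qquad
\Omega_I=D\Sigma_{XX}^{-1},
\]
and let $\hat D$ and $\hat A$ be the sample versions of $D$ and $A$. The correction matrix is
\begin{equation}
\label{eq:program}
\hat\Omega_I\in\argmin_\Omega\|\Omega\|_1
\quad\text{subject to}\quad
\|\Omega\hat\Sigma_{XX}-\hat D\|_\infty\le\tau_n,
\end{equation}
with ties broken by any measurable rule based on $X$. The estimators of $\beta_0$ and $\alpha_1$ are
\begin{equation}
\label{eq:estimator}
\begin{pmatrix}\hat b\\ \hat a\end{pmatrix}
=\hat A\,\{\hat D\tilde\alpha+n^{-1}\hat\Omega_IX^\top(Y-X\tilde\alpha)\}.
\end{equation}
They may be defined arbitrarily if \eqref{eq:program} is infeasible or $\hat\Sigma_{SS}$ is singular, as these events will have vanishing probability. For complete mediation, make the substitution
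\begin{equation}
\label{eq:subst}
(X,\ \alpha,\ D,\ A)\ \longrightarrow\ (G,\ \alpha_0,\ \Sigma_{SG},\ \Sigma_{SS}^{-1})
\end{equation}
throughout, also in the sample versions. This turns $\Omega_I$ into $\Omega_C=\Sigma_{SG}\Sigma_{GG}^{-1}$ and $\hat\Omega_I$ into $\hat\Omega_C$, and \eqref{eq:estimator} becomes an estimator $\tilde b$ of $\beta_0$.

\subsection{\label{sec:intuitions}Intuitions}

Let $h=\tilde\alpha-\alpha$ and $\Delta=\hat\Omega_I-\Omega_I$. We have $Y-X\tilde\alpha=\epsilon_1-Xh$, and \eqref{eq:eps2} gives $\hat\Sigma_{SG}\alpha_0=\hat\Sigma_{SS}\beta_0+n^{-1}S^\top\epsilon_2$. Inserting these into \eqref{eq:estimator} yields the exact identity
\begin{equation}
\label{eq:identity}
n^{1/2}\begin{pmatrix}\hat b-\beta_0\\ \hat a-\alpha_1\end{pmatrix}
=\hat A\Big(n^{-1/2}\sum_{i=1}^nW_i+R_1+R_2\Big),
\end{equation}
where
\[
W_i=\Omega_IX_i\epsilon_{1i}+\begin{pmatrix}S_i\epsilon_{2i}\\0\end{pmatrix},
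\qquad
R_1=n^{1/2}(\hat D-\hat\Omega_I\hat\Sigma_{XX})h,
\qquad
R_2=n^{-1/2}\Delta X^\top\epsilon_1 .
\]
This is the decomposition of \citet{zhou2020}, except that we leave $\hat A$ outside the bracket. The $W_i$ are independent, and $R_1$ is small because of the constraint in \eqref{eq:program}. The difficulty lies in $R_2$.

The original proof bounds $R_2$ by the $\ell_1$ norms of the rows of $\Delta$ times $\|n^{-1/2}X^\top\epsilon_1\|_\infty$. The second factor is of order $(\log p)^{1/2}$, so the first must tend to zero, and this is where sparsity of $\Omega_I$ enters. However, $\Delta$ is a function of $X$ alone. Given $X$, the vector $R_2$ has mean zero and covariance $\sigma_1^2\Delta\hat\Sigma_{XX}\Delta^\top$. If $\Omega_I$ is feasible in \eqref{eq:program}, then the entries of $\Delta\hat\Sigma_{XX}$ are at most $2\tau_n$ in size. It is therefore enough that $\|\Delta\|_1$ be \emph{bounded}, and this is immediate because $\hat\Omega_I$ has the least $\ell_1$ norm among feasible matrices.

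\citet[Section~F.7]{zhou2020} considered conditioning on $X$ and set it aside, since it freezes $\epsilon_2$. We condition only to bound $R_2$, which does not involve $\epsilon_2$, and apply the central limit theorem unconditionally.

\subsection{\label{sec:connections}Connections to existing work}

Both halves of this idea have precedents. Bounding a prediction error by a tuning parameter times an $\ell_1$ norm is the ``slow rate'' argument, which for the lasso goes back to \citet{greenshtein2004}. The closest work is that of \citet{chernozhukov2022}, who prove slow rates for programs of the form \eqref{eq:program} and obtain asymptotic normality with a dense debiasing direction. Their estimator is cross-fitted, so their theorem does not cover \eqref{eq:estimator}. Conditioning on the design is standard for the debiased lasso \citep{zhang2014,vandegeer2014,javanmard2014}. \citet{hirshberg2021} combine it with mean-square consistency of weights that depend only on the covariates, for weights defined by a different program. For a single coefficient and Gaussian data, \citet{vandegeer2019} proves normality under an $\ell_1$ condition on the debiasing direction, and asymptotic linearity under a further sparsity condition.

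Our contribution is to observe that these two devices apply to \eqref{eq:estimator} as it stands, and make the whole matrix estimation part of its analysis unnecessary. There is no sample splitting, empirical process bound or Gaussian assumption. The two auxiliary lemmas are not new. Lemma~\ref{lem:cov} is a Bernstein-type bound as in \citet{cai2011}, and Lemma~\ref{lem:lasso} is the usual cone argument \citep{bickel2009,belloni2011,sun2012}.

The shorter route also closes a gap. The original proof uses, without derivation, the rate $s_0r_n$ for the $\ell_1$ norms of the rows of $\Delta$, where the entries of $\Omega_I$ satisfy $\max_j\sum_k|\omega_{jk}|^\theta<s_0$ for some $\theta\in[0,1)$. The method of \citet{cai2011} gives $s_0r_n^{1-\theta}$, which need not tend to zero when $\theta>0$. We need neither rate.

\section{\label{sec:theory}Theoretical Results}

\subsection{\label{sec:incomplete}Incomplete Mediation}

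We impose conditions on the tails, the design and the tuning parameters.

\begin{assumption}
\label{a:tails}
There are constants $\eta\in(0,1/4)$ and $K$ such that $\E\exp(\eta Z^2)\le K$ whenever $Z$ is $\epsilon_{1i}$ or a coordinate of $X_i$.
\end{assumption}

\begin{assumption}
\label{a:design}
There are constants $M$ and $N$ such that the eigenvalues of $\Sigma_{XX}$ are at least $1/M$ and each row of $\Omega_I$ has $\ell_1$ norm at most $N$.
\end{assumption}

\begin{assumption}
\label{a:tuning}
The tuning parameters $\lambda_n>0$ and $\tau_n$ are $O(r_n)$, and $\tau_n\ge(N+1)C_0r_n$ with $C_0=(K+3)/\eta$. For some constant $\kappa\in(0,1)$, with probability tending to one,
\begin{equation}
\label{eq:score}
\sigma_*\equiv n^{-1/2}\|\epsilon_1\|_2>0
\quad\text{and}\quad
\|n^{-1}X^\top\epsilon_1\|_\infty\le\kappa\lambda_n\sigma_* .
\end{equation}
\end{assumption}

Assumption~\ref{a:tails} is the tail condition of \citet{zhou2020}. Assumption~\ref{a:design} is weaker than their Assumption~2, which has three parts. We keep their bound on the rows of $\Omega_I$. Their bound on the $\ell_1$ norms of the columns of $\Sigma_{XX}^{-1}$ implies our eigenvalue bound. Their sparsity condition on $\Omega_I$ is dropped.

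Assumption~\ref{a:tuning} spells out their tuning. They assume the conditions of Theorem~2 of \citet{sun2012}. These require the ratio $\|n^{-1}X^\top\epsilon_1\|_\infty/\sigma_*$ to be at most $\lambda_n(\xi-1)/(\xi+1)$ for some $\xi>1$, which is \eqref{eq:score}; we use nothing else from them. Their proof takes $\tau_n$ from their Theorem~1, namely $\tau_n=(N+1)C_1\{n^{-1}\log(p+q)\}^{1/2}$ with $C_1>2\eta^{-2}(2+\eta^{-1}e^2K^2)^2$. Since $K\ge1$, we have $C_1>C_0$, so this choice is covered. Their Theorem~2 repeats only the order of $\tau_n$, but Appendix~\ref{sec:needed} shows that a lower bound has to be understood.

\begin{theorem}
\label{thm:incomplete}
Let Assumptions~\ref{a:tails}--\ref{a:tuning} hold. Suppose that $n^{-1/2}\log p\to0$ and that $\alpha_0$ has at most $s_0=o(n^{1/2}/\log p)$ nonzero entries. Put
\[
\Gamma=\gamma^\top\Sigma_{EE}^{-1}\gamma,
\qquad
V_n=\begin{pmatrix}
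\sigma_1^2\Gamma+\sigma_2^2\Sigma_{SS}^{-1}&-\sigma_1^2\Gamma\\
-\sigma_1^2\Gamma&\sigma_1^2(\Gamma+\Sigma_{SS}^{-1})
\end{pmatrix}.
\]
If $V_n\to V$, then in distribution
\[
n^{1/2}\begin{pmatrix}\hat b-\beta_0\\ \hat a-\alpha_1\end{pmatrix}\to N(0,V).
\]
\end{theorem}

Theorem~\ref{thm:incomplete} contains Theorem~2 of \citet{zhou2020}, who use one symbol for $V_n$ and its limit. By the formulas for $\gamma$ and $\Sigma_{EE}$ in Section~\ref{sec:model}, our $\Gamma$ equals theirs. We allow $V$ to be singular, so their nondegeneracy conditions on $\Gamma$, $\alpha_0$ and $\Sigma_{SG}$ are not needed.

\subsection{\label{sec:complete}Complete Mediation}

When $\alpha_1=0$, the design condition takes the following form.

\begin{assumption}
\label{a:designC}
There are constants $M$ and $N$ such that the eigenvalues of $\Sigma_{GG}$ and $\Sigma_{SS}$ are at least $1/M$ and each row of $\Omega_C$ has $\ell_1$ norm at most $N$.
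\end{assumption}

This follows, for large $n$, from the hypotheses of Theorem~4 of \citet{zhou2020}. In particular, $\Sigma_{SS}$ dominates $\Sigma_{SG}\Sigma_{GG}^{-1}\Sigma_{GS}$, which they assume to have a positive definite limit.

\begin{theorem}
\label{thm:complete}
Let $\alpha_1=0$, let Assumptions~\ref{a:tails} and~\ref{a:designC} hold, and let Assumption~\ref{a:tuning} hold with $G$ in place of $X$. Let $p$ and $s_0$ be as in Theorem~\ref{thm:incomplete}. Suppose either that $\beta_0$ is bounded or that $S_i\epsilon_{2i}$ satisfies Lindeberg's condition~\eqref{eq:lindeberg}. If
\[
V_n'=\sigma_1^2\Sigma_{SS}^{-1}\Sigma_{SG}\Sigma_{GG}^{-1}\Sigma_{GS}\Sigma_{SS}^{-1}+\sigma_2^2\Sigma_{SS}^{-1}\to V',
\]
then $n^{1/2}(\tilde b-\beta_0)\to N(0,V')$ in distribution.
\end{theorem}

The condition on $\beta_0$ or $S_i\epsilon_{2i}$ is not stated by \citet{zhou2020}, who apply the central limit theorem as if the law of the summands were fixed. It holds automatically if either $\beta_0$ or the law of $S_i\epsilon_{2i}$ does not depend on $n$. Appendix~\ref{sec:needed} shows that the conclusion can fail without it. Theorem~\ref{thm:incomplete} needs no such condition.

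\section{\label{sec:discussion}Discussion}

The proof shows that the correction matrix has to reproduce the values $\Omega_IX_i$ in mean square over the sample, and that its $\ell_1$ distance from $\Omega_I$ need only stay bounded. This answers the question of \citet{zhou2020} about their sparsity condition, with no change to their estimator. We still require their $\ell_1$ bound on the rows of $\Omega_I$.

Two limitations of the original theory remain. Our lower bound on $\tau_n$, although smaller than theirs, does not justify the value $r_n/3$ used in their numerical work. Also, if $\alpha_0$ and $\Sigma_{SG}$ both vanish, the limit for the indirect effect is a point mass and does not support a Wald test. \citet{lin2023} give a test for that case.

\begin{thebibliography}{99}

\bibitem[Belloni et~al.(2011)]{belloni2011}
A.~Belloni, V.~Chernozhukov, and L.~Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika}, 98:791--806, 2011.

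\bibitem[Bickel et~al.(2009)]{bickel2009}
P.~J. Bickel, Y.~Ritov, and A.~B. Tsybakov. Simultaneous analysis of lasso and Dantzig selector. \emph{Annals of Statistics}, 37:1705--1732, 2009.

\bibitem[Bo et~al.(2024)]{bo2024}
S.~Bo, A.~Ghassami, and D.~Mukherjee. Debiased causal mediation analysis in ultra-high-dimensional settings in the presence of interaction effects. arXiv:2412.08827, 2024.

\bibitem[Cai et~al.(2011)]{cai2011}
T.~Cai, W.~Liu, and X.~Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{Journal of the American Statistical Association}, 106:594--607, 2011.

\bibitem[Chernozhukov et~al.(2022)]{chernozhukov2022}
V.~Chernozhukov, W.~K. Newey, and R.~Singh. Debiased machine learning of global and local parameters using regularized Riesz representers. \emph{Econometrics Journal}, 25:576--601, 2022. arXiv:1802.08667; first version by Chernozhukov, Newey and J.~Robins, 2018.

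\bibitem[Greenshtein and Ritov(2004)]{greenshtein2004}
E.~Greenshtein and Y.~Ritov. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. \emph{Bernoulli}, 10:971--988, 2004.

\bibitem[Guo et~al.(2023)]{guo2023}
X.~Guo, R.~Li, J.~Liu, and M.~Zeng. Statistical inference for linear mediation models with high-dimensional mediators and application to studying stock reaction to COVID-19 pandemic. \emph{Journal of Econometrics}, 235:166--179, 2023.

\bibitem[Hirshberg and Wager(2021)]{hirshberg2021}
D.~A. Hirshberg and S.~Wager. Augmented minimax linear estimation. \emph{Annals of Statistics}, 49:3206--3227, 2021.

\bibitem[Javanmard and Montanari(2014)]{javanmard2014}
A.~Javanmard and A.~Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. \emph{Journal of Machine Learning Research}, 15:2869--2909, 2014.

\bibitem[Lahiry et~al.(2026)]{lahiry2026}
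S.~Lahiry, R.~Mukherjee, and P.~Sur. Inference in high-dimensional linear mediation models. arXiv:2611.25864, 2026.

\bibitem[Lin et~al.(2023)]{lin2023}
Y.~Lin, Z.~Guo, B.~Sun, and Z.~Lin. Testing high-dimensional mediation effect with arbitrary exposure--mediator coefficients. arXiv:2310.05539, 2023.

\bibitem[Sun and Zhang(2012)]{sun2012}
T.~Sun and C.-H. Zhang. Scaled sparse linear regression. \emph{Biometrika}, 99:879--898, 2012.

\bibitem[van~de Geer(2019)]{vandegeer2019}
S.~van~de Geer. On the asymptotic variance of the debiased Lasso. \emph{Electronic Journal of Statistics}, 13:2970--3008, 2019. arXiv:1708.07986.

\bibitem[van~de Geer et~al.(2014)]{vandegeer2014}
S.~van~de Geer, P.~B\"uhlmann, Y.~Ritov, and R.~Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Annals of Statistics}, 42:1166--1202, 2014.

\bibitem[van~der Vaart(1998)]{vandervaart1998}
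A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Zhang and Zhang(2014)]{zhang2014}
C.-H. Zhang and S.~S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{Journal of the Royal Statistical Society, Series B}, 76:217--242, 2014.

\bibitem[Zhou et~al.(2020)]{zhou2020}
R.~R. Zhou, L.~Wang, and S.~D. Zhao. Estimation and inference for the indirect effect in high-dimensional linear mediation models. \emph{Biometrika}, 107:573--589, 2020. arXiv:1910.12457.

\end{thebibliography}

\appendix

\section{\label{sec:proofs}Proofs of theorems}

Put $s=s_0+q$. The growth conditions give $sn^{-1/2}\log p\to0$, and hence $sr_n\to0$ and $s^2=o(n)$. We take $n$ large enough that $r_n\le1$. By Assumption~\ref{a:tails}, the fourth moments of $\epsilon_{1i}$ and of the coordinates of $X_i$ are uniformly bounded.

We use the central limit theorem in the following form \citep[Proposition~2.27]{vandervaart1998}. For each $n$ let $Z_1,\dots,Z_n$ be independent, identically distributed, centered vectors of fixed dimension, with covariance tending to $V$. If
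\begin{equation}
\label{eq:lindeberg}
\E\{\|Z_i\|_2^2\,1(\|Z_i\|_2>tn^{1/2})\}\to0\quad\text{for every }t>0,
\end{equation}
then $n^{-1/2}\sum_iZ_i\to N(0,V)$. Condition~\eqref{eq:lindeberg} holds whenever $\E\|Z_i\|_2^4=o(n)$.

We first record the two standard facts.

\begin{lemma}
\label{lem:cov}
Under Assumption~\ref{a:tails}, the event $\mathcal E=\{\|\hat\Sigma_{XX}-\Sigma_{XX}\|_\infty\le C_0r_n\}$ has probability tending to one.
\end{lemma}

\begin{proof}
Let $Z=\eta X_{ij}X_{ik}$. As $|Z|\le\eta(X_{ij}^2+X_{ik}^2)/2$, convexity gives $\E e^{|Z|}\le K$. For $|t|\le1$ the exponential series gives $e^{tZ}\le1+tZ+t^2e^{|Z|}$, so $\E e^{t(Z-\E Z)}\le e^{Kt^2}$. By Markov's inequality with $t=\pm r_n$, the mean of $n$ copies of $Z$ differs from $\E Z$ by more than $(K+3)r_n$ with probability at most $2e^{-3nr_n^2}=2p^{-3}$. Now sum over the $(p+q)^2$ pairs $(j,k)$.
\end{proof}

\begin{lemma}
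\label{lem:lasso}
Under the conditions of Theorem~\ref{thm:incomplete}, $\|h\|_1=O_P(sr_n)$.
\end{lemma}

\begin{proof}
Assume that $\mathcal E$ and \eqref{eq:score} hold, and put $x=\|h\|_1$. Then $|n^{-1}\epsilon_1^\top Xh|\le\kappa\lambda_n\sigma_*x$. This bound, the Cauchy--Schwarz inequality and the optimality of $\tilde\alpha$ give, in turn,
\begin{equation}
\label{eq:chain}
\sigma_*-\kappa\lambda_nx
\le\frac{\epsilon_1^\top(\epsilon_1-Xh)}{n\sigma_*}
\le\hat\sigma_1
\le\sigma_*+\lambda_n(\|\alpha\|_1-\|\tilde\alpha\|_1).
\end{equation}
If $J$ is the support of $\alpha$, then $\|\alpha\|_1-\|\tilde\alpha\|_1\le2\|h_J\|_1-x\le x$. The two ends of \eqref{eq:chain} therefore give $(1-\kappa)x\le2\|h_J\|_1\le2s^{1/2}\|h\|_2$. Hence
\[
\Big\{\frac{(1-\kappa)^2}{4Ms}-C_0r_n\Big\}x^2
\le h^\top\Sigma_{XX}h-C_0r_nx^2
\le h^\top\hat\Sigma_{XX}h
\le4\lambda_n\sigma_*x+\lambda_n^2x^2,
\]
where the last step comes from squaring $n^{-1/2}\|\epsilon_1-Xh\|_2=\hat\sigma_1\le\sigma_*+\lambda_nx$. Since $s(r_n+\lambda_n^2)\to0$, for large $n$ we get $x\le32Ms\lambda_n\sigma_*/(1-\kappa)^2$. Finally, $\E\sigma_*^2=\sigma_1^2$ is bounded.
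\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:incomplete}]
We treat the terms of \eqref{eq:identity}.

\medskip\noindent\emph{The remainders.} On $\mathcal E$, the identity $\Omega_I\Sigma_{XX}=D$ gives
\[
\|\Omega_I\hat\Sigma_{XX}-\hat D\|_\infty
=\|\Omega_I(\hat\Sigma_{XX}-\Sigma_{XX})-(\hat D-D)\|_\infty
\le(N+1)C_0r_n\le\tau_n .
\]
Thus $\Omega_I$ is feasible in \eqref{eq:program}. It follows that $\hat\Omega_I$ exists, that $\|\Delta\hat\Sigma_{XX}\|_\infty\le2\tau_n$, and that $\|\Delta\|_1\le2\|\Omega_I\|_1\le4qN$. Both $\mathcal E$ and $\Delta$ are determined by $X$, which is independent of $\epsilon_1$. So on $\mathcal E$,
\begin{equation}
\label{eq:key}
\E(\|R_2\|_2^2\mid X)
=\sigma_1^2\tr(\Delta\hat\Sigma_{XX}\Delta^\top)
\le\sigma_1^2\|\Delta\hat\Sigma_{XX}\|_\infty\|\Delta\|_1
\le8qN\sigma_1^2\tau_n\to0 .
\end{equation}
By Markov's inequality and Lemma~\ref{lem:cov}, $R_2=o_P(1)$. By Lemma~\ref{lem:lasso},
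\[
\|R_1\|_\infty\le n^{1/2}\tau_n\|h\|_1=O_P(sn^{-1/2}\log p)=o_P(1).
\]

\medskip\noindent\emph{The covariance.} Let $U_i=\gamma^\top\Sigma_{EE}^{-1}E_i$ and $T_i=\Sigma_{SS}^{-1}S_i$. These are linear functions of $X_i$, and by \eqref{eq:model},
\[
\E(U_iX_i^\top)=(\gamma^\top,\ 0),
\qquad
\E(T_iX_i^\top)=(\gamma^\top,\ I),
\qquad
\E(A\Omega_IX_iX_i^\top)=AD=\begin{pmatrix}\gamma^\top&0\\0&I\end{pmatrix}.
\]
A linear function of $X_i$ is determined by its covariance with $X_i$. The two blocks of $A\Omega_IX_i$ are therefore $U_i$ and $T_i-U_i$, and
\[
AW_i=\begin{pmatrix}U_i\epsilon_{1i}+T_i\epsilon_{2i}\\ -U_i\epsilon_{1i}+T_i\epsilon_{1i}\end{pmatrix}.
\]
Since $S_i$, $E_i$ and $\epsilon_{1i}$ are independent and centered, the vectors $U_i\epsilon_{1i}$, $T_i\epsilon_{1i}$ and $T_i\epsilon_{2i}$ are centered and uncorrelated. Their covariances are $\sigma_1^2\Gamma$, $\sigma_1^2\Sigma_{SS}^{-1}$ and $\sigma_2^2\Sigma_{SS}^{-1}$. Hence $AW_i$ has covariance $V_n$.

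\medskip\noindent\emph{The limit.} As $V_n$ and $\Sigma_{SS}$ are bounded, so is $\sigma_2$. By \eqref{eq:eps2}, $\epsilon_{2i}=v^\top X_i$, where $v=(\alpha_0^\top,-\beta_0^\top)^\top$ has at most $s$ nonzero entries and
\begin{equation}
\label{eq:v}
\|v\|_2^2\le Mv^\top\Sigma_{XX}v=M\sigma_2^2=O(1).
\end{equation}
Thus $\|v\|_1=O(s^{1/2})$. Minkowski's inequality gives $\E(u^\top X_i)^4\le\|u\|_1^4\max_j\E X_{ij}^4$ for every vector $u$. Apply this to $v$ and to the rows of $\Omega_I$. Each summand of $W_i$ is a product of two independent factors, so $\E\|W_i\|_2^4=O(s^2)=o(n)$. The matrix $A$ is bounded by Assumption~\ref{a:design}, and the central limit theorem gives $n^{-1/2}\sum_iAW_i\to N(0,V)$. By Lemma~\ref{lem:cov}, $\hat AA^{-1}\to I$ in probability. Slutsky's lemma applied to \eqref{eq:identity} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
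Make the substitution \eqref{eq:subst}, but keep the same event $\mathcal E$ and continue to condition on both $G$ and $S$ in \eqref{eq:key}. Lemma~\ref{lem:lasso} and the bounds on the remainders are unchanged. Identity~\eqref{eq:identity} becomes
\begin{equation}
\label{eq:linearC}
n^{1/2}(\tilde b-\beta_0)=\hat\Sigma_{SS}^{-1}\Big\{n^{-1/2}\sum_{i=1}^nW_i+o_P(1)\Big\},
\qquad
W_i=\Omega_CG_i\epsilon_{1i}+S_i\epsilon_{2i}.
\end{equation}
The two summands of $W_i$ are uncorrelated, so $\Sigma_{SS}^{-1}W_i$ has covariance $V_n'$, and $\sigma_2$ is again bounded. It remains to check \eqref{eq:lindeberg} for $W_i$. If $\beta_0$ is bounded, replace \eqref{eq:v} by
\[
\|v\|_2^2\le M\alpha_0^\top\Sigma_{GG}\alpha_0+\|\beta_0\|_2^2
=M(\sigma_2^2+\beta_0^\top\Sigma_{SS}\beta_0)+\|\beta_0\|_2^2=O(1)
\]
and finish as before. Otherwise $S_i\epsilon_{2i}$ satisfies \eqref{eq:lindeberg} by hypothesis. So does $\Omega_CG_i\epsilon_{1i}$, which has bounded fourth moments, and hence so does their sum.
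\end{proof}

\section{\label{sec:additional}Additional remarks}

Nothing in this appendix is used in the proofs above.

\subsection{\label{sec:needed}Two conditions that cannot be omitted}

\emph{A lower bound on $\tau_n$.} Take $\tau_n=0$, and let $G$ have rank $n$, as for a nondegenerate Gaussian design with $p>n$. The last row $\omega^\top$ of a feasible matrix in \eqref{eq:program} would satisfy $G^\top X\omega=0$ and $S^\top X\omega\ne0$. The first equation forces $X\omega=0$, so $(\hat b,\hat a)$ is not defined. Under complete mediation the constraint forces $G\hat\Omega_C^\top=S$. Then $\tilde b$ is the least squares coefficient of $Y$ on $S$, whose asymptotic covariance is $(\sigma_1^2+\sigma_2^2)\Sigma_{SS}^{-1}$ rather than $V'$.

\medskip\noindent\emph{The extra condition in Theorem~\ref{thm:complete}.} Let $q=1$, $p=2n$, $\gamma=(1,0,\dots,0)^\top$ and $\alpha_0=n\gamma$, so that $\beta_0=n$. Take the following variables to be independent: $\epsilon_{1i}$ is standard normal; $S_i,E_{i2},\dots,E_{ip}$ are uniform random signs; and $E_{i1}$ is a uniform random sign with probability $n^{-2}$ and zero otherwise. Then $\Sigma_{GG}=\mathrm{diag}(1+n^{-2},1,\dots,1)$, $\Omega_C=\gamma^\top/(1+n^{-2})$, $\sigma_2^2=1$ and $V_n'\to2$. With tuning parameters equal to large multiples of $r_n$, the stated hypotheses of Theorem~4 of \citet{zhou2020} hold. So does \eqref{eq:linearC}, whose derivation did not use the extra condition. But $\epsilon_2=0$ with probability at least $1-1/n$, and the limit is $N(0,1)$ instead of $N(0,2)$.

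\subsection{\label{sec:variants}Standardized covariates and bounded dimension}

The scaled lasso is often fitted to the standardized design $XL^{-1}$, where $L^2$ is the diagonal part of $\hat\Sigma_{XX}$, and \eqref{eq:score} is then assumed for that design. On $\mathcal E$, the diagonal entries of $L^2$ lie in $[1/(2M),2K/\eta]$ for large $n$. The inequalities in the proof of Lemma~\ref{lem:lasso} are deterministic, and apply to $XL^{-1}$, $L\alpha$ and $L^{-1}\Sigma_{XX}L^{-1}$ with different constants. Both theorems therefore hold for this version too.

If $p$ is bounded, Assumption~\ref{a:tuning} can be replaced by $\lambda_n,\tau_n=O(n^{-1/2})$. In this case $\hat\Sigma_{XX}-\Sigma_{XX}=o_P(1)$ and $n^{-1/2}X^\top\epsilon_1=O_P(1)$. The constraint gives $\hat\Omega_I=\hat D\hat\Sigma_{XX}^{-1}+O_P(\tau_n)=\Omega_I+o_P(1)$, so $R_2=o_P(1)$. Squaring $\hat\sigma_1\le\sigma_*+\lambda_n\|h\|_1$ gives $h^\top\hat\Sigma_{XX}h\le O_P(n^{-1/2})\|h\|_1+\lambda_n^2\|h\|_1^2$, so $h=O_P(n^{-1/2})$ and $R_1=o_P(1)$. The rest of the proof is unchanged, and the same applies after the substitution \eqref{eq:subst}. An arbitrary sequence of dimensions is handled by passing to subsequences along which $p$ is either bounded or tends to infinity.

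\subsection{\label{sec:variance}Variance estimation}

Under the conditions of Theorem~\ref{thm:incomplete}, the covariance estimator of \citet{zhou2020},
\[
\hat\sigma_1^2\hat A\hat\Omega_I\hat\Sigma_{XX}\hat\Omega_I^\top\hat A
+\begin{pmatrix}\hat\sigma_2^2\hat\Sigma_{SS}^{-1}&0\\0&0\end{pmatrix},
\]
is consistent for $V$, again with no sparsity condition on $\Omega_I$. Here $\hat\sigma_2^2=\max(\hat\sigma^2-\hat\sigma_1^2,0)$, and $\hat\sigma^2$ is the residual mean square from regressing $Y$ on $S$. On $\mathcal E$, the bounds used for \eqref{eq:key} give
\[
\hat\Omega_I\hat\Sigma_{XX}\hat\Omega_I^\top-\Omega_I\Sigma_{XX}\Omega_I^\top
=\Delta\hat\Sigma_{XX}\hat\Omega_I^\top+\Omega_I\hat\Sigma_{XX}\Delta^\top+\Omega_I(\hat\Sigma_{XX}-\Sigma_{XX})\Omega_I^\top=O(r_n).
\]
By \eqref{eq:chain}, $|\hat\sigma_1-\sigma_*|\le\lambda_n\|h\|_1=o_P(1)$. The error $\epsilon_{1i}+\epsilon_{2i}$ in the regression of $Y_i$ on $S_i$ is independent of $S_i$, with bounded variance and fourth moment $o(n)$. Chebyshev's inequality then gives $\sigma_*^2-\sigma_1^2=o_P(1)$ and $\hat\sigma^2-\sigma_1^2-\sigma_2^2=o_P(1)$, and the claim follows.

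\end{document}
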